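# The Optimal Utility Exponent for Smooth Nonconvex Training under Gaussian Differential Privacy in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider training a model with $d$ parameters on $N$ records under $\mu$-Gaussian differential privacy (GDP), and let $\alpha=\sqrt d/(N\mu)$. For Lipschitz, smooth, nonconvex losses with a bounded initial gap, dynamic DP-SGD guarantees a squared gradient norm of order $\alpha$. Variance reduction improves this to $\alpha^{4/3}$, while the known lower bound for unrestricted algorithms is of order $\alpha^2$. We prove that the optimal exponent is $4/3$ when the dimension is a sufficiently large polynomial in $1/\alpha$. For every integer $k\ge1$, all $\alpha,\mu\le1$, and all large $d\ge\alpha^{-4k-12}$, every $\mu$-GDP algorithm has worst-case squared gradient norm at least $\alpha^{4/(3-2^{-k})}$, up to a power of $\log d$. The algorithm may read all records, use unlimited computation, and release only its final model. The bound also holds under zero-concentrated DP. It does not cover $(\epsilon,\delta)$-DP at a single pair $(\epsilon,\delta)$.

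## 1 Introduction

A trained model can disclose the records it was trained on. DP-SGD (Abadi et al., 2016) limits this disclosure by clipping per-sample gradients and adding Gaussian noise, at some cost in utility. Du et al. (2021) reduce the cost by varying the clipping threshold and the noise power during training, under a total GDP budget. Their utility guarantee for this *dynamic DP-SGD* has order $\alpha=\sqrt d/(N\mu)$ once the dimension is made explicit.

How far can such a guarantee be improved, by a better schedule or by any other means? Arora et al. (2023) reach $\alpha^{4/3}$ when every per-sample loss is smooth, and they prove a lower bound of order $\alpha^2$. The gap is hard to close because an algorithm need not release its iterates. It may compute without noise and privatize only its answer, which has about $d$ useful bits.

Our contributions are the following.

- We prove that no $\mu$-GDP algorithm improves the exponent $4/3$ when $d$ is a sufficiently large polynomial in $1/\alpha$ (Theorem 1 and Corollary 1). Neighboring datasets differ in one record, and access to the data is unrestricted.
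- We design records from which accurate sums of many secrets can be computed by approximately solving a constant number of convex quadratic problems. A sum is short, yet it reveals each summand to anyone who knows the others.
- We turn this computation into one smooth loss. Each approximate stationary point holds the results of many runs of the computation, although the model has working space for only one run.

## 2 Gaussian Differential Privacy and the Utility of DP-SGD

Two datasets of $N$ records are neighbors if one is obtained from the other by replacing a record.

**Definition 1** (Dong et al., 2022). An algorithm $\mathcal A$ is $\mu$-GDP if, for all neighbors $D,D'$, testing $\mathcal A(D)$ against $\mathcal A(D')$ is at least as hard, at every significance level, as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

We use three facts from Dong et al. (2022). Adding $\mathcal N(0,\sigma^2\mathrm{Id})$ to a statistic of sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP. Adaptive composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP. A $\mu$-GDP algorithm is $s\mu$-GDP for groups of $s$ records. By data processing, the last fact gives

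$$
\mathrm{KL}\big(\mathcal A(D)\,\|\,\mathcal A(D')\big)\le \tfrac12s^2\mu^2\quad\text{if $D,D'$ differ in at most $s$ records.}\tag{1}
$$

The objective is $L(\theta)=\frac1N\sum_{X\in D}f(\theta,X)$, with $\theta\in\mathbb R^d$. A loss $f$ is *admissible* if every $f(\cdot,X)$ is 1-Lipschitz and has a 1-Lipschitz gradient. A dataset is *admissible* if $L(0)-\inf L\le1$. An algorithm knows $f$ and must be private on all datasets. It needs to be accurate only on admissible ones.

Theorem 1 of Du et al. (2021) bounds the average squared gradient norm by $O(1/(N\mu))$ plus a clipping bias. Its noise term omits the factor $d$ in the expected squared norm of the Gaussian noise. With that factor restored, the parameters retuned, and thresholds large enough to remove the bias, the bound is $O(\alpha)$.

**Motivation for the construction.** Split the dataset into $n$ groups of $s$ identical records. By (1), the output cannot reveal much more than $s^2\mu^2$ bits about one group, even to an observer who knows all the other groups. If the model stores the groups' secrets separately, it reveals only $d/n$ bits per group, which leads to the bound $\alpha^2$. We force it to store sums of secrets instead, and so to reveal almost $d/\sqrt n$ bits per group. The difficulty is that an approximate stationary point can misread a noticeable fraction of the secrets, and one misread secret spoils a sum. Nearly all misread secrets must therefore be found and discarded.

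## 3 The Hard Instance

Fix $k\ge1$. The constants $C,c>0$ depend only on $k$, the notation $\tilde O$ hides a factor $(\log d)^C$, and $d$ is large. We fix the following parameters in order, with each $C$ large enough given the previous choices:

$$
J'=\lceil C\log d\rceil,\quad J=\lceil CJ'\rceil,\quad m=(2k+1)(J+1)+2,\quad B=5\sqrt J,\quad K=Cm\log d,\quad U=CK^2 .
$$

All of these are $\tilde O(1)$. The integers $n$ and $I$ are chosen in Appendix A.6. They satisfy $n\ge(\log d)^C$ and $n^{2k+5}\le I\le d$. Put

$$
H_k=\frac n{U^2},\qquad H_{l-1}=2\big(U\sqrt n\,H_l\big)^{1/2},\qquad M=\lceil2^{15}KH_0\rceil,\qquad R=\lfloor n/M\rfloor .
$$

The recursion takes square roots of $H_l/(4U\sqrt n)$, so

$$
\sqrt n\le H_0\le\dots\le H_k,\qquad H_0\le4Un^{(1+2^{-k})/2},\qquad R\le\sqrt n.\tag{2}
$$

A function is *regular* on a set if its value, its gradient norm, and the Lipschitz constant of its gradient are $\tilde O(\sqrt n)$ there. We also fix a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$, and $h'\ge\frac12$ on $[\frac14,\frac34]$.

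### 3.1 Records

Choose a code $\mathcal C\subset\{\pm I^{-1/2}\}^I$ with $2^{\lfloor I/20\rfloor}$ words at pairwise distance at least 1. We also require that two independent uniform words have $|\langle x,x'\rangle|>n^{-2}$ with probability at most $n^{-4}$. A random code has both properties, by Hoeffding's inequality. We likewise identify $\{0,1\}^n$ with a set of unit vectors in $\mathbb R^{20n}$ at pairwise distance at least 1.

There are $n$ distinct records $X_1,\dots,X_n$. Record $i$ contains its index $i$ and its part of $R$ independent copies of the following structure.

At level 0, record $i$ has an independent uniform *secret* $y_i^0=x_i\in\mathcal C$.

At level $l=1,\dots,k$, it has a table with one message $y_i^l(a)\in\{0,1\}^n$ for every possible history $a=(a^0,\dots,a^{l-1})$. A history consists of guesses $a^0\in\mathcal C^n$ and $a^1,\dots,a^{l-1}\in(\{0,1\}^n)^n$ of everyone's earlier messages. Let

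$$
W_{l-1}=\{i: a_i^{l-1}\ne y_i^{l-1}(a^0,\dots,a^{l-2})\}
$$

be the set of wrong guesses at level $l-1$. Set $y_{ii}^l=0$. Independently for each history and each pair $\{i,j\}$, draw two bits uniformly subject to

$$
y_{ij}^l(a)\oplus y_{ji}^l(a)=\mathbf 1\{i\in W_{l-1}\text{ and }j\in W_{l-1}\}.\tag{3}
$$

**The secrets of record $i$ are independent of all the other records.** Indeed, membership of $j$ in $W_{l-1}$ is determined by the history and record $j$. We can therefore generate all records $j\ne i$ level by level without the secrets of $i$, drawing each $y^l_{ji}(a)$ uniformly. Afterwards we draw those secrets and fill in record $i$ from (3).

Call the data *typical* if $|\langle x_i,x_j\rangle|\le n^{-2}$ for all $i\ne j$ in every copy. This has probability at least $1-Rn^{-2}\ge0.9$. Sections 3.2–3.4 concern a single copy.

### 3.2 Reading and Cleaning Tasks

A *task* is a quadratic $q=\frac1n\sum_iq_i$. The coefficients of $q_i$ depend only on record $i$ and on the answers to earlier tasks. An answer $z$ *solves* the task if $q(z)\le U$. There are $k+1$ reading tasks followed by $k$ cleaning tasks.

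**Rounding.** Rounding to a codeword is discontinuous, so we use $n^2$ rounding radii in parallel. For $t\in[n^2]$, let $r_t=\frac14+\frac t{8n^2}$. Given vectors $z_1,\dots,z_n$, round each to the codeword within distance $r_t$, or to a fixed default word if there is none. The *margin* of this rounding is

$$
\min\Big\{1,\ 16n^2\min_i\big|\operatorname{dist}(z_i,\text{code})-r_t\big|\Big\}.
$$

The rounding is locally constant where the margin is positive. The margin equals 1 for all but at most $n$ values of $t$.

**Reading level $l=0,\dots,k$.** A *branch* $\tau\in[n^2]^l$ specifies a radius for each earlier level. It carries a history $a_\tau$ and a weight $\lambda_\tau\in[0,1]$, with weight 1 for the empty branch. Write $\mathbb E_\tau$ for the uniform average over branches. The variable is $z=(z_{\tau,i})$, with Euclidean norm $\|z\|^2=\mathbb E_\tau\frac1n\sum_i\|z_{\tau,i}\|^2$. Define

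$$
q_i(z)=32U^3\Big(\|z\|^2-2\,\mathbb E_\tau\lambda_\tau\langle z_{\tau,i},y_i^l(a_\tau)\rangle+\mathbb E_\tau\lambda_\tau^2\Big).
$$

Thus $q(z)=32U^3\|z-z^*\|^2$, where $z^*_{\tau,i}=\lambda_\tau y^l_i(a_\tau)$. Given an answer $z$, the branch $(\tau,t)$ appends to $a_\tau$ the rounding of $(z_{\tau,i})_i$ at radius $r_t$. Its weight is $\lambda_\tau$ times the margin.

**Removing visible conflicts.** From now on $\tau\in[n^2]^{k+1}$, and we suppress it in subscripts. A pair $i\ne j$ is a *conflict* if $|\langle a_i^0,a_j^0\rangle|>n^{-2}$, or if $a^l_{ij}\ne a^l_{ji}$ for some $l\ge1$. Remove a maximal matching of conflicts by a fixed rule, and let $G\subset[n]$ be the remaining indices. Put $p_i^k=\lambda_\tau\mathbf 1\{i\in G\}$.

**Cleaning level $l=k,\dots,1$.** For distinct $i,j\in G$, write $i\to j$ if $y^l_{ij}\ne a^l_{ij}$. Record $i$ can evaluate this condition. Abbreviate $p=p^l$ and $H=H_l$. The variable is a real array $z=(z_{\tau,j})$, with $\|z\|^2=\mathbb E_\tau\sum_jz_j^2$. Define

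$$
q_i(z)=\|z\|^2+\frac{\sqrt n}{H}\,\gamma_i\,\mathbb E_\tau\, p_i^2\sum_{j:\,i\to j}\big(p_j-\sqrt H z_j\big)^2,
\qquad
\gamma_i=\frac{2H}{\max\{2H,\ \mathbb E_\tau\sum_{j:\,i\to j}p_j^2\}} .
$$

Given an answer $z$, set $p_j^{l-1}=\min\{p_j,|p_j-\sqrt Hz_j|\}$.

**The digest.** Partition $[n]$ into $M$ fixed buckets of size at most $2n/M$. The result of the computation is the *digest* $(w,\varphi)$, where

$$
w_i=\mathbb E_\tau\, p_i^0,\qquad \varphi_b=\mathbb E_\tau\sum_{i\in b}p_i^0a_i^0\quad\text{for each bucket }b.
$$

Since $G$ contains no conflict, the digest lies in the convex set $\mathcal D=\{w\in[0,1]^n,\ \|\varphi\|^2\le2n\}$. For any element of $\mathcal D$, write $\bar w=\frac1n\sum_iw_i$ and $e_b=\varphi_b-\sum_{i\in b}w_ix_i$.

**Lemma 1.**

(a) For arbitrary records and earlier answers, $q_i$ is regular on balls of radius $\tilde O(1)$ about the origin. Its coefficients, and the digest, are $d^{O(1)}$-Lipschitz in the earlier answers. The average $q$ is nonnegative and convex, with Hessian norm at most $4\sqrt n$.

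(b) For typical data, if all earlier tasks are solved, there is $z^*$ with $\|z^*\|\le2$ and $q(z^*)\le2$.

(c) For typical data, if all tasks are solved, then $\bar w\ge\frac12$ and $\|e\|^2\le8H_0$.

The proof is in Appendix A.1.

### 3.3 A Certificate for the Digest

The records can check a digest without the answers that produced it. Let $\operatorname{cl}$ clip to $[-2,2]$, and let $b(i)$ be the bucket of $i$. On $\mathcal D$, define

$$
V_i(w,\varphi)=\frac n{H_0}\Big(\frac{\|\varphi\|^2+2}n+w_i^2-2w_i\operatorname{cl}\langle\varphi_{b(i)},x_i\rangle\Big)+4K\big(\tfrac12-\bar w\big)_+ ,
\qquad V=\frac1n\sum_iV_i .
$$

Each $V_i$ is $d^{O(1)}$-Lipschitz, and $|V_i|=\tilde O(\sqrt n)$ by (2).

**Lemma 2.** For typical data, $V\ge0$ on $\mathcal D$, and the digest in Lemma 1(c) has $V\le17$. If $V(w,\varphi)\le K$, then for at least $n/16$ indices $i$, the secret $x_i$ is the codeword nearest to

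$$
\Big(\varphi_{b(i)}-\sum_{j\in b(i),\,j\ne i}w_jx_j\Big)\Big/w_i.\tag{4}
$$

The proof is in Appendix A.2.

### 3.4 From Tasks to Smooth Potentials

Each task depends too sensitively on earlier answers to be used directly in a smooth loss. We therefore store each answer in a *chain* of vectors that specifies it with exponentially high precision.

**Lemma 3.** There are absolute constants $C_0,\delta>0$ with the following property. For all $D,J\ge1$, there is a Euclidean space of chains $u=(u_0,\dots,u_J)$, with $u_0\in\mathbb R^D$ and total dimension at most $C_0DJ$. It carries functions $P_j(u_0,\dots,u_j)$ for $1\le j\le J$, with sum $P$, and maps $\operatorname{dec}$ into $\mathbb R^D$ and $\operatorname{enc}$ from $\mathbb R^D$, such that:

(a) $\nabla P_j$ is $C_0$-Lipschitz. For each $(u_0,\dots,u_{j-1})$ there is $u^*$ with $\|u^*\|\le1$ such that, for all $u_j$,

$$
\tfrac12\|u_j-u^*\|^2\le P_j\le\|u_j-u^*\|^2\le\langle\nabla_{u_j}P_j,u_j-u^*\rangle .
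$$

(b) If $P(u)\le\delta$, then $\|\operatorname{dec}u-u_0\|^2\le C_0P(u)$, and $\operatorname{dec}$ is $C_02^{-J}$-Lipschitz on the ball of radius $\delta$ about $u$.

(c) $\operatorname{enc}$ is $2^{J+1}$-Lipschitz. The chain $\operatorname{enc}z$ has first block $z$, squared norm $\|z\|^2+J$, and satisfies $P(\operatorname{enc}z)=0$ and $\operatorname{dec}(\operatorname{enc}z)=z$.

Chains turn the computation into a sequence of smooth potentials on blocks of variables, which we call *registers*.

**Lemma 4.** There are work registers $v_1,\dots,v_{m-2}$ of total dimension $O(JnI)$ and a storage register $v_{m-1}=u$ of dimension $O(JMI)$. There are functions $Q_{j,i}$ for $j\le m$, determined by record $i$, with averages $Q_j=\frac1n\sum_iQ_{j,i}$, such that:

(a) For $j<m$, the function $Q_{j,i}$ depends only on $v_1,\dots,v_j$ and is regular on balls of radius $\tilde O(1)$ about the origin. The function $S_i:=Q_{m,i}$ depends only on $u$, is regular everywhere, and equals $K$ when $\|u\|\ge B-1$.

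(b) For typical data, all $Q_j\ge0$. Suppose also that all registers have norm at most $B+1$ and $Q_1+\dots+Q_{j-1}\le(K+2)^2$. If $j=m$, then $S:=Q_m\le20$. If $j<m$, then for some $v^*$ with $\|v^*\|\le B$,

$$
Q_j\le20+\langle\nabla_{v_j}Q_j,v_j-v^*\rangle .
$$

(c) There is a data-independent map $\operatorname{read}$ into $\mathcal D$ such that, for typical data, $S(u)\le K/2$ implies $V(\operatorname{read}u)\le K$.

The proofs are in Appendices A.3 and A.4.

### 3.5 The Clock

The model consists of a clock $t\in\mathbb R$, one set of work registers, and, for each copy $r$, a storage register $u_r$ and a scalar register $\sigma_r$. Cut the clock axis into intervals of length $m+2$, starting at 0, and assign them cyclically to the copies. A copy is *active* during its intervals.

Let $\psi$ be smooth and nondecreasing, with $\psi(\sigma)=\sigma$ on $[-2,2]$, with $\psi'\le1$, and with $\psi'=0$ outside $[-3,3]$. For each copy, put

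$$
\hat S_i(u,\sigma)=\psi(\sigma)^2S_i(u)+K(1-\psi(\sigma))^2 .
$$

**The active copy.** Measure $t$ from the start of the interval. For $j=0,\dots,m+1$, let $\kappa_j=h(t-j)^\nu$, where $\nu=\lceil C\log d\rceil$. The active copy contributes

$$
\Phi_i=\kappa_0K(1-\psi)^2+\kappa_m\psi^2S_i+\zeta\,(1-\kappa_{m+1})\Big[\kappa_0(1-\sigma)^2+\psi^2\sum_{j=1}^{m-1}\kappa_jQ_{j,i}\Big].
$$

Here $\zeta=1-h(\Xi-2m(B+1))$, where $\Xi$ is the joint norm of the work registers and the active copy's registers. The potentials are thus switched on one at a time. At the start of the interval $\Phi_i=0$, and at its end $\Phi_i=\hat S_i$.

**Inactive copies.** Let $A\in[0,R-1]$ be the time since the copy was last active, divided by $m+2$. Set

$$
\omega=1-h\Big(\frac A{R-1}\Big),\qquad \rho=\Big(1+\frac{A^2(R-1-A)^2}{R^2}\Big)^{1/4}.
$$

The copy contributes $\omega\,\hat S_i(u/\rho,\sigma/\rho)$. Since $\omega$ decreases, invalid digests push the clock forward. The dilation by $\rho$ keeps the combined gradient of all copies small.

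**Confinement.** Let $g$ range over all registers. Give the two registers of an inactive copy that copy's scale $\rho$, and give all others the scale $\rho_g=1$. For a sufficiently large $\Gamma=\tilde O(\sqrt n)$, define

$$
\Omega=\Gamma\Big(\sqrt{1+\textstyle\sum_g(\|\theta_g\|-B\rho_g)_+^2}-1\Big).
$$

Finally, put

$$
F_i=\Phi_i+\sum_{r\text{ inactive}}\omega_r\hat S_{r,i}(u_r/\rho_r,\sigma_r/\rho_r)+\Omega,
\qquad F=\frac1n\sum_iF_i .
$$

**Lemma 5.** For arbitrary records, $F_i$ and $\nabla F_i$ are $\tilde O(\sqrt n)$-Lipschitz. For typical data, $F\ge0$ and $F(0)\le RK$. For typical data, at every point with

$$
\|\nabla F\|\le\varepsilon_0:=\frac c{KB\sqrt{\log d}},
$$

at least $R/6$ copies satisfy $V(\operatorname{read}(u_r/\rho_r))\le K$.

The proof is in Appendix A.5.

## 4 Theoretical Analysis

By Lemmas 2 and 5, an approximate stationary point reveals a constant fraction of the $nR$ secrets, each to an observer who knows the other records. Comparing this with (1) gives our main result, proved in Appendix A.6.

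**Theorem 1.** For every integer $k\ge1$, there are constants $C_k,d_k$ with the following property. Suppose that

$$
0<\mu\le1,\qquad \alpha=\frac{\sqrt d}{N\mu}\le1,\qquad d\ge\max\{d_k,\alpha^{-4k-12}\}.
$$

Then there is an admissible loss, on a finite universe of records, such that for every $\mu$-GDP algorithm $\mathcal A$, some admissible dataset $D$ of $N$ records satisfies

$$
\mathbb P\Big(\|\nabla L(\mathcal A(D))\|^2\ge\frac{\alpha^{4/(3-2^{-k})}}{(\log d)^{C_k}}\Big)\ge\frac12 .
$$

The matching upper bound is Private SpiderBoost, due to Arora et al. (2023). They state it under $(\epsilon,\delta)$-DP, so Appendix A.7 gives the short GDP version.

**Proposition 1** (after Arora et al., 2023). If $\alpha\le\frac12$, there is a $\mu$-GDP algorithm with $\mathbb E\|\nabla L(\mathcal A(D))\|^2\le61\alpha^{4/3}$ for all admissible losses and datasets.

**Corollary 1.** The largest $\beta$ for which $\mu$-GDP algorithms can guarantee $\mathbb E\|\nabla L\|^2\le\alpha^\beta\operatorname{polylog}(d)$ on admissible instances, for all $N,d$ and $\mu\le1$ with $\alpha\le\frac12$, is $\beta=4/3$.

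*Proof.* Proposition 1 attains $4/3$. Given $\beta>4/3$, choose $k$ with $4/(3-2^{-k})<\beta$. Apply Theorem 1 with $\mu=1$ along a sequence with $\alpha\to0$ and $\alpha^{-4k-12}\le d\le2\alpha^{-4k-12}$. ∎

**Remark on dynamic schedules.** Our instance satisfies the hypotheses of Du et al. (2021). Their exponent 1 therefore cannot be raised above $4/3$ in general, whatever schedule or optimizer is used and even if all iterates are hidden. Their theorem assumes smoothness only of the average loss. For that larger class, our result places the optimal exponent in $[1,4/3]$ without determining it.

**Remark on the dimension.** The dimension condition is equivalent to $d\ge(N\mu)^{2-2/(2k+7)}$, so the model is overparameterized. Both $N$ and $d$ may be polynomial in $1/\alpha$. The choice $k=1$ already gives the exponent $8/5$. The tables inside each record are exponentially long.

**Remark on the privacy notion.** The proof uses privacy only through (1). It therefore also applies to $(\mu^2/2)$-zero-concentrated DP (Bun and Steinke, 2016). A guarantee at a single pair $(\epsilon,\delta)$ with $\delta>0$ does not imply (1), and we make no claim for that setting.

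## 5 Related Work

**Noise schedules.** Du et al. (2021) study geometric schedules for the threshold and the noise. Hong et al. (2022) optimize the budget allocation under the Polyak–Łojasiewicz condition. Belay et al. (2026) combine dynamic clipping with correlated noise.

**Private stationary points.** The closest work is Arora et al. (2023), who prove the exponents $4/3$ and 2 quoted above and ask whether their upper bound can be improved. They argue informally, using the oracle bound of Arjevani et al. (2023), that methods which privatize each gradient query cannot improve it. Lowy et al. (2024) obtain better rates in lower dimensions. Menart and Nikolov (2025) bound the number of gradient queries needed for private convex optimization. Theorem 1 restricts neither the number nor the kind of queries.

**Borrowed ideas.** Bounding mutual information through group privacy follows Bun and Steinke (2016). Additive shares of a product, and the removal of conflicting parties, come from secure multiparty computation (Ben-Or et al., 1988; Beaver, 1991). The chains use multiscale phase unwrapping, a subspace with an uncertainty principle (Lyubarskii and Vershynin, 2010), and the regularization of Lasry and Lions (1986). Hollender and Zampetakis (2023) use periodic objectives for hardness on unbounded domains. Our dilation of a register by the square root of its age resembles the tree embedding of Bourgain (1986).

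## 6 Conclusions

Under GDP, and in sufficiently large polynomial dimension, the optimal exponent for the squared gradient norm of smooth nonconvex losses is $4/3$. Variance reduction thus achieves the largest possible improvement in exponent over the guarantee for dynamic DP-SGD. Our argument does not determine the exponent under $(\epsilon,\delta)$-DP, in smaller dimensions, or when only the average loss is smooth.

## A Appendix

### A.1 Proof of Lemma 1

**Part (a).** Suppose $g$ is Lipschitz in the earlier answers and vanishes wherever $\lambda_\tau$ does. Let $\beta$ be a bounded function of the history $a_\tau$. Along a segment, $\beta$ can change only at a zero of $g$. Hence $g\beta$ has Lipschitz constant at most $\operatorname{Lip}(g)\sup|\beta|$.

Since $0\le p_i^l\le\lambda_\tau$, this observation covers every occurrence of a rounded quantity in the tasks and the digest. There are $2k+1$ tasks, so all Lipschitz constants are $d^{O(1)}$.

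In a reading task, the functional $z\mapsto\mathbb E_\tau\lambda_\tau\langle z_{\tau,i},y_i^l\rangle$ has norm at most $\sqrt n$, and the Hessian has norm $64U^3\le\sqrt n$. In a cleaning task, $q_i$ is convex with Hessian norm at most $2+2\sqrt n$. The factor $\gamma_i$ ensures that

$$
0\le q_i\le\|z\|^2+\sqrt n\,(4+2\|z\|^2).
$$

These bounds give regularity.

**Reading.** Part (b) holds because $q(z^*)=0$ and $\|z^*\|\le1$.

At level $l$, all but an $l/n$ fraction of the branches have weight 1. On such a branch, rounding can misread record $i$ only if $\|z_{\tau,i}-z^*_{\tau,i}\|>\frac14$. A solved reading task therefore gives

$$
\mathbb E_\tau|W_l|\le k+16n\cdot\frac U{32U^3}\le H_k.\tag{5}
$$

By typicality and (3), every conflict has an endpoint in $\bigcup_lW_l$. Hence $\mathbb E_\tau(n-|G|)\le2(k+1)H_k$.

**Cleaning.** We show by downward induction that, as long as the tasks are solved,

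$$
\mathbb E_\tau\sum_{i\in W_l}(p_i^l)^2\le H_l.\tag{6}
$$

For $l=k$, this follows from (5).

Fix $l\ge1$ and a branch. Within $G$ we have $a^l_{ij}=a^l_{ji}$, so (3) has three consequences.

1. Every pair in $W_{l-1}\cap G$ spans an arc, because its two true bits differ.
2. The tail of every arc lies in $W_l$. By item 1, at most one element of $W_{l-1}\cap G$ lies outside $W_l$.
3. If $i\to j$ and $j\notin W_{l-1}$, then $y^l_{ji}=y^l_{ij}\ne a^l_{ij}=a^l_{ji}$, so $j\in W_l$.

Let $Z$ be the set of heads of arcs. All but at most one of its elements lie in $W_l$. By (6), $\mathbb E_\tau\sum_{j\in Z}p_j^2\le H+1\le2H$, so every $\gamma_i$ equals 1. The choice $z_j^*=p_j\mathbf 1\{j\in Z\}/\sqrt H$ gives $q(z^*)=\|z^*\|^2\le2$. This proves (b).

Now suppose the task is solved, and let $Y=\sum_{i\in W_{l-1}}(p_i^{l-1})^2$. By item 1 and the definition of $p^{l-1}$,

$$
\mathbb E_\tau(Y^2-Y)\le2\,\mathbb E_\tau\sum_{i\to j}p_i^2(p_j-\sqrt Hz_j)^2\le2U\sqrt n\,H .
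$$

Jensen's inequality gives $\mathbb E_\tau Y\le1+(2U\sqrt nH)^{1/2}\le H_{l-1}$, which proves (6).

**Part (c).** Each cleaning step satisfies $0\le p_j^l-p_j^{l-1}\le\sqrt{H_l}\,|z_j|$ and $\|z\|^2\le U$. It therefore reduces $\mathbb E_\tau\sum_jp_j$ by at most $\sqrt{nH_kU}=n/\sqrt U$. Thus

$$
\bar w\ge1-\frac{k+1}n-\frac{2(k+1)}{U^2}-\frac k{\sqrt U}\ge\frac12 .
$$

Next, $e_b=\mathbb E_\tau\sum_{i\in b\cap W_0}p_i^0(a_i^0-x_i)$. The families $(a_i^0)_{i\in G}$ and $(x_i)$ have Gram matrices of norm at most $1+1/n\le2$. Jensen's inequality and (6) give $\|e\|^2\le8H_0$. ∎

### A.2 Proof of Lemma 2

Put $s_i=\langle\varphi_{b(i)},x_i\rangle$. By typicality, $\|e\|^2$ differs by at most 1 from $\|\varphi\|^2+\sum_i(w_i^2-2w_is_i)$.

If $|s_i|=2+a$ with $a>0$, then $(s_i-w_i)^2\ge(a+w_i)^2\ge4aw_i$. Clipping therefore changes this expression by at most $\frac12\sum_i(s_i-w_i)^2$.

Also, $|s_i-w_i-\langle e_{b(i)},x_i\rangle|\le1/n$. The Gram matrix bound then gives $\sum_i(s_i-w_i)^2\le1.2\|e\|^2+2$. Consequently,

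$$
\frac{0.4\|e\|^2}{H_0}\le V-4K\big(\tfrac12-\bar w\big)_+\le\frac{1.6\|e\|^2+4}{H_0}.
$$

This proves the first two claims.

If $V\le K$, then $\bar w\ge\frac14$ and $\|e\|^2\le2.5KH_0$. At least $n/8$ indices have $w_i\ge\frac18$. At most $640KH_0$ buckets have $\|e_b\|\ge\frac1{16}$, and these buckets contain at most $n/16$ indices. So for at least $n/16$ indices, the vector (4), which equals $x_i+e_{b(i)}/w_i$, is at distance less than $\frac12$ from $x_i$. ∎

### A.3 Proof of Lemma 3

**A spread subspace.** Give $\mathbb R^{D'}$ and $\mathbb C^{D'}$ the root-mean-square norm. For every $\eta_1>0$ there are $\eta>0$ and, with $D'=\lceil D/\eta\rceil$, a linear isometry $T:\mathbb R^D\to\mathbb R^{D'}$ such that

$$
\|\mathbf 1_E\,Tz\|\le\eta_1\|z\|\quad\text{whenever }|E|\le\eta D'.\tag{7}
$$

To see this, take the column space of a standard Gaussian $D'\times D$ matrix. By Gaussian concentration and a union bound, with positive probability its least singular value is at least $\sqrt{D'}/2$, and all its submatrices with at most $\eta D'$ rows have norm $O(\sqrt{\eta D'\log(e/\eta)})$. A small $\eta$ gives (7).

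**Encoding and decoding.** Let $\arg_0:\mathbb C\to\mathbb R$ be Lipschitz, compactly supported, and equal to the principal argument on $\{|z-1|\le\frac12\}$. For $u_1,\dots,u_J\in\mathbb C^{D'}$, define, with coordinatewise operations,

$$
\xi_0=u_0,\qquad \phi_j=2T\xi_{j-1},\qquad \xi_j=T^*\big(\phi_j+\arg_0(u_je^{-\mathrm i\phi_j})\big),\qquad \operatorname{dec}u=2^{-J}\xi_J .
$$

Let $\epsilon_j=\|u_j-e^{\mathrm i\phi_j}\|$. Since $T^*T$ is the identity, $\|\xi_j-2\xi_{j-1}\|=O(\epsilon_j)$. Hence

$$
\|\operatorname{dec}u-u_0\|^2=O\Big(\sum_j\epsilon_j^2\Big).\tag{8}
$$

Set $\operatorname{enc}z=(z,e^{2\mathrm iTz},\dots,e^{2^J\mathrm iTz})$. For this chain, all $\epsilon_j$ vanish and $\xi_j=2^jz$.

**Stability.** We claim that there are absolute constants $C_1,\delta_1$ with the following property. If $u,u'$ both satisfy $\epsilon_1,\dots,\epsilon_j\le\delta_1$, and $\|u_{\le j}-u'_{\le j}\|\le\delta_1$, then

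$$
\|\xi_j-\xi_j'\|\le2C_1\|u_{\le j}-u'_{\le j}\|.\tag{9}
$$

Choose $C_1\ge\pi$ so that the scalar map $(\phi,z)\mapsto\phi+\arg_0(ze^{-\mathrm i\phi})$ is $C_1$-Lipschitz in each argument. This is possible because $\arg_0$ has compact support. Take $\eta_1=1/(4C_1)$.

The case $j=0$ is immediate. For $j\ge1$, call a coordinate *good* if, in that coordinate,

$$
|u_j-e^{\mathrm i\phi_j}|\le\tfrac12,\qquad|u_j'-e^{\mathrm i\phi_j'}|\le\tfrac12,\qquad|\phi_j-\phi_j'|\le1 .
$$

By induction and Markov's inequality, the fraction of other coordinates is at most $(8+16C_1^2)\delta_1^2$. This is at most $\eta$ for small $\delta_1$.

On a good coordinate, the scalar map returns arguments of $u_j$ and $u_j'$ that differ by less than $\pi$. Both numbers have modulus at least $\frac12$, so these arguments differ by at most $\pi|u_j-u_j'|$. On the other coordinates, use the Lipschitz bound and (7). Together these give

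$$
\|\xi_j-\xi_j'\|\le C_1\|u_j-u_j'\|+\tfrac12\|\xi_{j-1}-\xi'_{j-1}\|,
$$

which proves (9).

The map $u_{<j}\mapsto e^{\mathrm i\phi_j}$ is bounded, so (9) makes it $O(1)$-Lipschitz on $\{\epsilon_1,\dots,\epsilon_{j-1}\le\delta_1\}$. By Kirszbraun's theorem and projection, it extends to a globally $O(1)$-Lipschitz map $\Psi_j$ into the unit ball.

Put $u^*=\Psi_j(u_{<j})$ and $\pi_j(u)=\|u_j-u^*\|$. Let $\Lambda\ge1$ be an absolute Lipschitz constant of $u\mapsto u_j-\Psi_j(u_{<j})$. If all $\pi_j\le\delta_1$, then $\pi_j=\epsilon_j$ for every $j$, by induction.

**Smoothing.** Write $\pi=\pi_j$ and $\beta=1/(48\Lambda^2)$. Define

$$
g(z)=\min_y\Big\{\pi(y)^2+\frac{\|y-z\|^2}{2\beta}\Big\},\qquad
P_j(u)=\max_z\Big\{g(z)-\frac{\|z-u\|^2}\beta\Big\}.
$$

The Lasry–Lions theorem, in the form of Attouch and Azé (1993), says that this double envelope of a nonnegative function has a $(2/\beta)$-Lipschitz gradient and satisfies $g\le P_j\le\pi^2$. Since $\pi$ is $\Lambda$-Lipschitz, $g\ge\pi^2/(1+2\beta\Lambda^2)\ge\pi^2/2$.

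The function $\sqrt g$ is also $\Lambda$-Lipschitz. Comparison with $y=z$ and with $z=u$ shows that a minimizer for $g(z)$ is within $4\beta\Lambda\pi(z)$ of $z$, and that a maximizer for $P_j(u)$ is within $4\beta\Lambda\pi(u)$ of $u$.

Let $v$ equal $u^*-u_j$ in block $j$ and zero elsewhere, and let $0<s\le\frac12$. Choose $z$ so that $z+sv$ is a maximizer for $P_j(u+sv)$. Let $y$ be a minimizer for $g(z)$. The preceding bounds give

$$
\|y-u\|\le12\beta\Lambda\pi(u)=\frac{\pi(u)}{4\Lambda}.
$$

Hence $y_j-\Psi_j(y_{<j})$ is within $\pi(u)/4$ of $u_j-u^*$, and so $\pi(y+sv)^2\le\pi(y)^2-s\pi(u)^2$. It follows that $g(z+sv)\le g(z)-s\pi(u)^2$, and then that $P_j(u+sv)\le P_j(u)-s\pi(u)^2$. Letting $s\to0$ proves (a).

Take $\delta=\min\{\delta_1^2/8,\delta_1/(2\Lambda)\}$. If $P(u)\le\delta$, then all $\pi_j\le\delta_1$ throughout the ball of radius $\delta$ about $u$. Thus (8) and (9) prove (b). Part (c) follows from the formula for $\operatorname{enc}$. ∎

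### A.4 Proof of Lemma 4

Give each of the $2k+1$ tasks a chain with $J+1$ registers, and regard its decoded value as the task's answer. These chains, in order, are the work registers. The storage register is an entire chain of depth $J'$, for the normalized digest $z=(w,\varphi)/\sqrt{3n}$, which has norm at most 1.

**Regularization.** For a chain, put $\chi=1-h(2P/\delta-1)$. This cutoff equals 1 where $P\le\delta/2$ and vanishes where $P\ge\delta$. Since $P\ge0$ has a $C_0J$-Lipschitz gradient, both $\chi$ and $\nabla\chi$ are $O(J)$-Lipschitz.

To *regularize* a function of decoded answers, first average it over uniform shifts of the relevant chains in a ball of radius $\delta/2$. Then multiply by their cutoffs.

Suppose the original function is $d^{O(1)}$-Lipschitz in the answers. By Lemma 3(b), near the support of the cutoffs it is $d^{O(1)}2^{-J}$-Lipschitz in the chains. Averaging changes it by at most this amount, and makes its gradient Lipschitz with a further factor $O(d)$. Our choice of $J$ makes all these quantities at most $1/d$.

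We apply this to the coefficients of quadratics in the next register. Regularization then gives jointly regular functions on bounded balls. It commutes with averaging over records, and it preserves nonnegativity and convexity in the next register.

**The potentials.** They are defined in the following order.

1. For the first register of a task's chain, use $q_i$, regularized in the earlier chains.
2. For its register $u_j$, with $1\le j\le J$, use $\sqrt n\,P_j$.
3. After all tasks, use the regularization of $\sqrt n\,\|u-\operatorname{enc}z\|^2$ for the storage register. Here $\operatorname{enc}$ is $2^{J'+1}=d^{O(1)}$-Lipschitz, which is why $J$ is chosen after $J'$.
4. Let $\operatorname{read}u$ be the projection of $\sqrt{3n}\operatorname{dec}u$ onto $\mathcal D$. Let $\bar V_i$ be the average of $V_i\circ\operatorname{read}$ over shifts in a ball of radius $\delta/2$. With $\chi'=\chi\cdot(1-h(\|u_0\|-2))$, define $S_i=\chi'\bar V_i+(1-\chi')K$.

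The averaging estimates apply to $\bar V_i$ with $J'$ in place of $J$. On the support of $\chi'$, Lemma 3(a) gives $\|u\|^2\le9+4J'<(B-1)^2$. This proves (a). Nonnegativity follows from Lemmas 1(a), 2 and 3(a).

**Part (b).** For a potential of type 2, use Lemma 3(a).

In the other cases, every earlier work chain satisfies $P\le(K+2)^2/\sqrt n<\delta/2$, so its cutoff equals 1. The corresponding task satisfies $q(u_0)\le(K+2)^2+1$. Since $q$ is a nonnegative quadratic with Hessian norm at most $4\sqrt n$,

$$
q(\operatorname{dec}u)\le2q(u_0)+4\sqrt n\,\|\operatorname{dec}u-u_0\|^2\le(2+4C_0)(K+2)^2+2\le U .
$$

All earlier tasks are therefore solved.

For type 1, take $v^*=z^*$ from Lemma 1(b). For type 3, take $v^*=\operatorname{enc}z$. In each case the potential is convex in its own register and is at most 3 at $v^*$. This gives the required inequality.

For type 4, the bound on the type 3 potential gives $\|u-\operatorname{enc}z\|^2=O(K^2/\sqrt n)$. Since $P$ attains its minimum 0 at $\operatorname{enc}z$, we get $P(u)=O(JK^2/\sqrt n)$, and so $\chi'(u)=1$. Every shift of $u$ used in the averaging decodes to within $C_02^{-J'}$ of $z$. Lemmas 1(c) and 2 now give $S\le18$.

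**Part (c).** If $S\le K/2$, then $\chi'>0$ and $\frac1n\sum_i\bar V_i\le K/2$. Hence $V(\operatorname{read}u)\le K/2+1\le K$. ∎

### A.5 Proof of Lemma 5

**Smoothness.** Primes on $\omega$, $\rho$ and $\kappa_j$ denote derivatives in $t$. Direct calculation gives

$$
|\omega'|,|\omega''|=O(1/R),\qquad|\rho'|=O(\rho^{-1}),\qquad|\rho''|=O(\rho^{-3}),\qquad\sum_r\rho_r^{-2}=O(\log d).
$$

The last bound holds because $\rho^2$ is comparable to $1+\min\{A,R-1-A\}$.

The gradient of $\hat S_i$ in either register vanishes when that register has norm at least $B$. Up to a common factor $\tilde O(\sqrt n)$, the derivatives of an inactive term therefore obey these bounds, with second derivatives understood almost everywhere:

| Derivative | Bound |
|---|---|
| First order in the registers, or mixed with $t$ | $\rho_r^{-1}$ |
| Second order in the registers | $1$ |
| First or second order in $t$ | $R^{-1}+\rho_r^{-2}$ |

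Different copies use orthogonal registers. Their sum and its gradient are thus $\tilde O(\sqrt n)$-Lipschitz. The same holds for $\Phi_i$, by Lemma 4(a) and the cutoff $\zeta$. Values and first derivatives agree at the ends of the intervals.

Choose $\Gamma$ to be four times one plus the gradient bound for these terms. The function $y\mapsto\sqrt{1+\|y_+\|^2}$ and its gradient are 1-Lipschitz. The vectors $(\rho_g')$ and $(\rho_g'')$ have norm $\tilde O(1)$. Hence $\Omega$ and $\nabla\Omega$ are also $\tilde O(\sqrt n)$-Lipschitz.

For typical data, every term of $F$ is nonnegative. At the origin, $\Phi=\Omega=0$ and each $\hat S_r=K$, so $F(0)\le RK$.

**The clock derivative.** Suppose $\|\nabla F\|\le\varepsilon_0$. By the choice of $\Gamma$, every register satisfies $\|\theta_g\|\le B\rho_g+1$. In particular, $\zeta=1$ near the point.

Consider the contribution of $\rho_g'$ to $\partial_tF$ for an inactive register $g$.

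- If $\|\theta_g\|\le B\rho_g$, confinement contributes nothing. The chain rule gives the contribution $-(\rho_g'/\rho_g)\langle\theta_g,\nabla_gF\rangle$.
- Otherwise, only $\Omega$ depends on this register near the point. The contribution is $-B\rho_g'\|\nabla_gF\|$.

By Cauchy–Schwarz, these contributions total at most $O(B\sqrt{\log d})\,\varepsilon_0\le1$ in absolute value. Hence

$$
\sum_{r\text{ inactive}}|\omega_r'|\,\hat S_r\le\partial_t\Phi+2.\tag{10}
$$

**The active term.** We show that $\partial_t\Phi=O(\nu)$, with a constant independent of $K$. Separating the cases $h\ge\frac12$ and $h<\frac12$ gives

$$
0\le\kappa_j'\le O(\nu)(\kappa_j+2^{-\nu}).\tag{11}
$$

All potentials are $\tilde O(\sqrt n)$ at the point, so their products with $2^{-\nu}$ are at most 1. Let the local time lie in $[j,j+1]$.

*Case $j=0$.* Here $\Phi=\kappa_0E(\sigma)$, where $E=K(1-\psi)^2+(1-\sigma)^2$. We have $|E'|\ge2|1-\sigma|$ and $E\le(K+1)(1-\sigma)^2$. The derivative of $\Omega$ in $\sigma$ is zero or has the sign of $E'$. Hence $\kappa_0|E'|\le\varepsilon_0$, and

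$$
\kappa_0E\le(K+1)(B+2)\varepsilon_0\le1 .
$$

Now apply (11).

*Case $1\le j\le m$.* Put $Z=\sum_{j'<j}Q_{j'}+\kappa_jQ_j$. Then

$$
\Phi=\psi^2Z+K(1-\psi)^2+(1-\sigma)^2,\qquad \partial_t\Phi=\psi^2\kappa_j'Q_j .
$$

If $|\sigma|>2$, the nonzero terms of $\partial_\sigma F$ have the same sign and $|\partial_\sigma F|\ge2$, which is impossible. So $\psi=\sigma$. Approximate stationarity in $\sigma$ then gives

$$
|\sigma|(Z+K+1)\le K+2 .
$$

If $Z\ge(K+2)^2$, this implies $\sigma^2\kappa_jQ_j\le\sigma^2Z\le1$.

Otherwise Lemma 4(b) applies. For $j=m$ it gives $\sigma^2\kappa_jQ_j\le80$. For $j<m$, we have $\langle\nabla_{v_j}\Omega,v_j-v^*\rangle\ge0$, because $\|v^*\|\le B$. The only other term depending on $v_j$ is $\sigma^2\kappa_jQ_j$. Thus

$$
\sigma^2\kappa_jQ_j\le80+\langle\nabla_{v_j}F,v_j-v^*\rangle\le80+(2B+1)\varepsilon_0\le81 .
$$

Again (11) gives the claim.

*Case $j=m+1$.* Only nonnegative terms are being switched off, so $\partial_t\Phi\le0$.

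**Conclusion.** At least $R/3$ copies have $A/(R-1)\in[\frac14,\frac34]$. Each of them has $|\omega_r'|\ge1/(2R(m+2))$. By (10), the sum of their values $\hat S_r$ is $O(Rm\nu)$. By the choice of $K$, this is at most $RK/24$.

At least $R/6$ of these copies therefore have $\hat S_r\le K/4$. Since $\hat S_r\ge\frac12\min\{S_r,K\}$, they have $S_r\le K/2$. Lemma 4(c) completes the proof. ∎

### A.6 Proof of Theorem 1

**Parameters.** Since $RM\le n$, the construction uses at most $C_2JnI$ coordinates, for a constant $C_2$. Choose

$$
n=\big\lceil\alpha^{-4/(3-2^{-k})}(\log d)^{C_3}\big\rceil,\qquad I=\Big\lfloor\frac d{C_2Jn}\Big\rfloor,\qquad s=\lfloor N/n\rfloor,
$$

with $C_3$ large. The loss ignores any unused coordinates.

We have $4/(3-2^{-k})\le8/5$, so the dimension assumption gives $n^{2k+6}=\tilde O(d^{4/5})$. Hence $I\ge n^{2k+5}$ for large $d$. Also $N\ge\sqrt d\ge n$, so $s\ge1$ and $sn\ge N/2$.

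By (2), $nR\ge n^{(3-2^{-k})/2}/O(KU)$. For any prescribed constant $c_1>0$, a large enough $C_3$ therefore ensures that

$$
s^2\mu^2\le\frac d{\alpha^2n^2}\le\frac{2C_2JI}{\alpha^2n}\le c_1RI.\tag{12}
$$

**The loss.** Let $\Gamma'=\tilde O(\sqrt n)$ exceed both $RK$ and the Lipschitz constants in Lemma 5. Define $f(\theta,X_i)=F_i(\theta)/\Gamma'$, and add a null record with zero loss. This loss is admissible, and its record universe is finite.

The random dataset consists of $s$ copies of each $X_i$, padded with null records. Then $L=snF/(N\Gamma')$, and every typical dataset is admissible.

**The information bound.** Let $\hat\theta$ be the algorithm's output, and write $\mathrm{MI}$ for mutual information. Changing $X_i$ changes at most $s$ records. By (1) and convexity of the KL divergence,

$$
\mathrm{MI}(X_i;\hat\theta\mid X_{-i})\le\tfrac12s^2\mu^2 .
$$

For each $i$ and $r$, estimate the secret $x_{i,r}$ by applying (4) to $\operatorname{read}(u_r/\rho_r)$ and taking the nearest codeword. If $w_i=0$, return a fixed word. This estimate is a function of $(\hat\theta,X_{-i})$. Let $\pi_{i,r}$ be its success probability.

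The $R$ secrets of record $i$ are independent of each other and of $X_{-i}$. Superadditivity of mutual information for independent variables, followed by Fano's inequality, gives

$$
\sum_r\big(\pi_{i,r}\log|\mathcal C|-\log2\big)\le\sum_r\mathrm{MI}(x_{i,r};\hat\theta,X_{-i})\le\tfrac12s^2\mu^2.\tag{13}
$$

Let $\mathcal E$ be the event that the data are typical and $\|\nabla F(\hat\theta)\|\le\varepsilon_0$. On $\mathcal E$, Lemmas 2 and 5 show that at least $nR/96$ of the estimates are correct. Summing (13) over $i$ and using (12) gives

$$
\mathbb P(\mathcal E)\le\frac{96\,(\log2+c_1I/2)}{\log|\mathcal C|}\le\frac14
$$

for small $c_1$ and large $d$.

The data are typical with probability at least $0.9$. So for some typical dataset, $\|\nabla F(\hat\theta)\|>\varepsilon_0$ with probability at least $\frac12$. On that event,

$$
\|\nabla L(\hat\theta)\|^2\ge\frac{\varepsilon_0^2}{4\Gamma'^2}\ge\frac{\alpha^{4/(3-2^{-k})}}{(\log d)^{C_k}}. \qquad∎
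$$

### A.7 Proof of Proposition 1

Let $b=\lfloor(2\alpha)^{-2/3}\rfloor\ge1$ and $T=b^2$, so that $b^3\alpha^2\le\frac14$. Starting from 0, run $b$ epochs of $b$ steps $\theta_{t+1}=\theta_t-g_t/2$, and output a uniformly random one of $\theta_1,\dots,\theta_T$.

At the first step of an epoch, let $g_t$ be $\nabla L(\theta_t)$ plus Gaussian noise of variance $8b/(N\mu)^2$ per coordinate. At the other steps, let $g_t$ be $g_{t-1}+\nabla L(\theta_t)-\nabla L(\theta_{t-1})$ plus Gaussian noise of variance $8T\|\theta_t-\theta_{t-1}\|^2/(N\mu)^2$ per coordinate.

The sensitivities are $2/N$ and $2\|\theta_t-\theta_{t-1}\|/N$, respectively. Each kind of step uses at most $\mu^2/2$ of the squared budget in total, so the algorithm is $\mu$-GDP.

The error $g_t-\nabla L(\theta_t)$ is the sum of the noise added in the current epoch. Hence

$$
\sum_t\mathbb E\|g_t-\nabla L(\theta_t)\|^2\le8b\alpha^2T+2bT\alpha^2\sum_t\mathbb E\|g_t\|^2\le8b\alpha^2T+\tfrac12\sum_t\mathbb E\|g_t\|^2 .
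$$

Smoothness gives

$$
L(\theta_{t+1})\le L(\theta_t)-\tfrac14\|\nabla L(\theta_t)\|^2+\tfrac14\|g_t-\nabla L(\theta_t)\|^2-\tfrac18\|g_t\|^2 .
$$

Summing over $t$, and using $b\ge\frac12(2\alpha)^{-2/3}$, we obtain

$$
\frac1T\sum_t\mathbb E\|\nabla L(\theta_t)\|^2\le\frac4T+8b\alpha^2\le\frac6{b^2}\le61\alpha^{4/3}. \qquad∎
$$
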